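# Error bounds without weak sharpness: the complexity of bounded monotone generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variational inequalities given by a bounded monotone set-valued mapping on a bounded closed convex subset of a Hilbert space, under a linear global error bound for the dual gap function. When the solution is unique, we show that the error bound is equivalent to weak sharpness up to a skew-adjoint linear operator. For this case we derive an explicit projection method that reaches relative distance $\varepsilon$ from the solution after $O(\kappa^2\log^2(1/\varepsilon))$ evaluations, where $\kappa$ is the ratio of the bound on the mapping to the error bound constant. The method needs neither continuity nor resolvents, and the estimate is independent of the dimension. The classical estimate is $O(\kappa^2/\varepsilon^2)$. For $\kappa\ge30$ we prove two lower bounds for deterministic algorithms. In infinite dimensions $\Omega(\kappa\log^2(1/\varepsilon))$ evaluations are necessary, so the squared logarithm is optimal. Without uniqueness, $\Omega(\kappa^2/\varepsilon^2)$ evaluations are necessary in high dimensions.

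**Keywords** Generalized variational inequalities · Weak sharp solutions · Gap function · Global error bound · Projection methods · Oracle complexity

**Mathematics Subject Classification** 49J40 · 47H05 · 65K15 · 90C33 · 90C60

## 1 Introduction

Weak sharp solutions of variational inequalities were studied by Marcotte and Zhu [13]. For continuous pseudomonotone$^+$ mappings on compact sets, they proved that weak sharpness is equivalent to a linear error bound for the dual gap function. Related characterizations in Hilbert and Banach spaces are due to Wu and Wu [20] and to Hu and Song [11]. Set-valued mappings were treated by Xiong and Li [21] and by Al-Homidan, Ansari and Burachik [1]. The latter authors showed that weak sharpness implies the error bound, and left the converse direction open [1, Remark 6].

The unrestricted converse fails for a familiar reason. The saddle problem for $xy$ on $[-1,1]^2$ satisfies the error bound and is not weak sharp. Two questions remain: what exactly does the error bound say about the mapping, and how much of the algorithmic benefit of weak sharpness does it retain?

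Much is known about the second question when the mapping is Lipschitz continuous, or when proximal or smoothed subproblems can be solved. Error bounds then give linear convergence; see Tseng [18], Gilpin et al. [9], Applegate et al. [2], Fercoq [7] and Ding et al. [6]. For a general set-valued mapping, however, one can only compute an element of its value at a given point. Under weak sharpness, Goffin's step size rule [10] still gives linear conv0ergence. Under the error bound alone, the best dimension-free estimate known to us is $O(\kappa^2/\varepsilon^2)$, obtained from the averaged projection method [4, 16]. The usual restart argument does not improve it, because the gap function depends on points far from the solution.

We determine the optimal dependence on $\varepsilon$ for bounded monotone mappings on bounded sets. The table gives the number of evaluations needed by deterministic algorithms in unrestricted dimension, up to absolute constants, for $\kappa\ge30$ and $\varepsilon\le1/16$.

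| Assumption | Upper bound | Lower bound |
|---|---|---|
| Weak sharpness | $\kappa^2\log(1/\varepsilon)$, classical | |
| Error bound and unique solution | $\kappa^2\log^2(1/\varepsilon)$, Theorem 2 | $\kappa\log^2(1/\varepsilon)$, Theorem 3 |
| Error bound | $\kappa^2/\varepsilon^2$, classical | $\kappa^2/\varepsilon^2$, Theorem 4 |

Thus, with a unique solution, the error bound permits an exponential improvement of the classical estimate, and it falls short of weak sharpness by one logarithm. This applies to every Lipschitz convex–concave problem on a bounded set whose primal and dual problems have unique sharp solutions. Without uniqueness, the classical estimate cannot be improved. In the second row, a factor $\kappa$ between the two bounds remains open.

Section 2 contains the setting and the classical estimates. In Sect. 3 we characterize the error bound at a unique solution, which answers the question of [1] for the problems in the second row. Section 4 presents the new method and its analysis. The two lower bounds are proved in Sect. 5.

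## 2 Formulations and preliminaries

Let $H$ be a real Hilbert space with closed unit ball $B$, and let $C\subset H$ be nonempty, closed and convex. We write $P_C$, $T_C$ and $N_C$ for the projection, the tangent cone and the normal cone. The polar of a set $K$ is $K^\circ$, and the graph of a mapping $F:H\rightrightarrows H$ is $G(F)$.

The *generalized variational inequality problem* (GVIP) asks for $\bar x\in C$ and $\bar u\in F(\bar x)$ such that $\langle\bar u,y-\bar x\rangle\ge0$ for all $y\in C$. With $F_C:=F+N_C$, its solution set is $\bar S=F_C^{-1}(0)$. The following assumption is in force throughout.

**(A)** $\operatorname{diam}C\le D$, the mapping $F$ is monotone, $\emptyset\ne F(x)\subset MB$ for all $x\in C$, and $F_C$ is maximally monotone.

We use three standard facts from [3]. Under (A), the set $\bar S$ is nonempty, closed and convex. Every monotone mapping has a maximally monotone extension. If $F$ is maximally monotone with domain $H$, then $F_C$ is maximally monotone.

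Saddle problems are an important particular case. Let $C=X\times Y$, and let $L:C\to\mathbb R$ be convex and $M_1$-Lipschitz in $x$, and concave and $M_2$-Lipschitz in $y$, with $M_1^2+M_2^2\le M^2$. Let $\partial L(x,y)$ be the product of the subdifferential of $L(\cdot,y)$ relative to $X$ and that of $-L(x,\cdot)$ relative to $Y$. The mapping $\partial L$ is maximally monotone [17]. Put
$$F(x,y):=\partial L(x,y)\cap MB. \tag{1}$$
A Lipschitz convex function on a convex set has a convex extension to the whole space with the same constant. The subdifferential sum rule therefore gives $F_C=\partial L$, and (A) holds when $\operatorname{diam}C\le D$.

The *dual gap function* is
$$h(x):=\sup\{\langle u,x-y\rangle: y\in C,\ u\in F(y)\}\quad\text{for }x\in C,$$
with $h:=+\infty$ outside $C$.

**Definition 1** Let $0<\alpha\le M$ and $\kappa:=M/\alpha$. As in [1], $\bar S$ is *weak sharp with parameter* $\alpha$ if
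$$\alpha B\subset F(\bar x)+\big(T_C(\bar x)\cap N_{\bar S}(\bar x)\big)^\circ\quad\text{for all }\bar x\in\bar S. \tag{2}$$
The *error bound with parameter* $\alpha$ is
$$h(x)\ge\alpha\,d(x,\bar S)\quad\text{for all }x\in C. \tag{3}$$

When $\bar S=\{\bar x\}$, condition (2) reads $\alpha B\subset F_C(\bar x)$.

**Definition 2** An *oracle* is a map $f:C\to H$ with $f(x)\in F(x)$. An *algorithm* knows $C,D,M,\alpha$ and $\varepsilon$. It evaluates $f$ at points chosen deterministically from the earlier answers, and then returns a point $\hat x\in C$. This point is an *$\varepsilon$-solution* if $d(\hat x,\bar S)\le\varepsilon D$. An algorithm for a class of problems must return an $\varepsilon$-solution for every problem in the class and every oracle.

**Lemma 1** *For all $x\in H$,*
$$h(x)=\sup\{\langle v,x-y\rangle:(y,v)\in G(F_C)\}.$$
*Moreover, $h=0$ on $\bar S$.*

*Proof* If $x\in C$, adding an element of $N_C(y)$ to $u$ cannot increase $\langle u,x-y\rangle$. If $x\notin C$, take $y=P_C(x)$ and $v=u+t(x-y)$ with $u\in F(y)$, and let $t\to\infty$. The last assertion follows from the monotonicity of $F_C$. □

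**Lemma 2** *Let $v\in H$, $\lambda>0$ and $x_1\in C$, and define*
$$x_{k+1}=P_C\big(x_k-\lambda(f(x_k)-v)\big)\quad(1\le k\le n),\qquad x'=\frac1n\sum_{k=1}^n x_k. \tag{4}$$
*Then, for all $(y,w)\in G(F_C)$,*
$$2\lambda n\langle w-v,x'-y\rangle\le\|x_1-y\|^2-\|x_{n+1}-y\|^2+n\lambda^2(M+\|v\|)^2.$$

*Proof* Since $P_C$ is nonexpansive,
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\lambda\langle f(x_k)-v,x_k-y\rangle+\lambda^2(M+\|v\|)^2.$$
Use $\langle f(x_k)-w,x_k-y\rangle\ge0$ and sum over $k$. □

The next estimates are classical [4, 10, 16]. We include the proofs to fix the constants.

**Proposition 1** *Let $0<\varepsilon<1$. An $\varepsilon$-solution can be found with*

(a) *$\lceil\kappa^2/\varepsilon^2\rceil$ evaluations if (3) holds;*

(b) *$\lceil3\kappa^2\ln(1/\varepsilon)\rceil$ evaluations if (2) holds.*

*Proof* (a) Lemma 2 with $v=0$ and $\lambda=D/(M\sqrt n)$ gives $h(x')\le MD/\sqrt n$.

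(b) Let $x\in C$, $\bar x=P_{\bar S}(x)$ and $d=\|x-\bar x\|\le\theta$. We have $x-\bar x\in T_C(\bar x)\cap N_{\bar S}(\bar x)$. By (2), some $\bar u\in F(\bar x)$ satisfies $\langle\bar u,x-\bar x\rangle\ge\alpha d$, and by monotonicity so does $f(x)$. With $\lambda=\alpha\theta/(2M^2)$ we obtain
$$d\big(P_C(x-\lambda f(x)),\bar S\big)^2\le d^2-\frac{\theta d}{\kappa^2}+\frac{\theta^2}{4\kappa^2}\le\Big(1-\frac3{4\kappa^2}\Big)\theta^2.$$
The last inequality holds at $d=0$ and at $d=\theta$, hence between them. Iterate, starting with $\theta=D$. □

## 3 Error bounds and weak sharp solutions

Weak sharpness of a unique solution means that $F_C^{-1}$ is constant near the origin. The following theorem shows that the error bound means that $F_C^{-1}$ is affine and skew there.

**Theorem 1** *Let $\bar x\in\bar S$. The following statements are equivalent.*

(a) *$\bar S=\{\bar x\}$ and the error bound (3) holds.*

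(b) *There is a bounded linear operator $A:H\to H$ with $A^*=-A$ such that*
$$w\in F_C(\bar x+Aw)\quad\text{for all }w\in\alpha B. \tag{5}$$

*In this case $\|A\|\le D/\alpha$, and $F_C^{-1}(w)=\{\bar x+Aw\}$ for $\|w\|<\alpha$. Moreover, $\bar S$ is weak sharp if and only if $A=0$.*

*Proof* We may assume that $\bar x=0$. If (b) holds, Lemma 1 gives
$$h(x)\ge\langle w,x-Aw\rangle=\langle w,x\rangle\quad\text{for all }w\in\alpha B.$$
Hence $h(x)\ge\alpha\|x\|$, and (a) follows.

Assume (a). Let $\mathcal K$ be the closed convex hull of
$$\{(y,v,\tau):(y,v)\in G(F_C),\ \tau\ge\langle v,y\rangle\}.$$
Since $0\in F_C(0)$, we have $\mathcal K\subset C\times H\times\mathbb R_+$. By monotonicity, any two generating triples satisfy
$$\langle v,y'\rangle+\langle v',y\rangle\le\tau+\tau'. \tag{6}$$
This inequality is affine and continuous in each triple separately. It therefore holds for any two elements of $\mathcal K$.

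Let $\mathcal K'$ be the projection of $\mathcal K$ onto the last two coordinates. It is convex, and it is closed because $C$ is weakly compact and $\mathcal K$ is weakly closed. We claim that $(w,0)\in\mathcal K'$ for every $w\in\alpha B$. Otherwise there are $x\in H$ and $\beta\in\mathbb R$ such that
$$\sup_{(v,\tau)\in\mathcal K'}\big(\langle v,x\rangle-\beta\tau\big)<\langle w,x\rangle.$$
As $\tau\ge0$, we may increase $\beta$ until it is positive, and then rescale so that $\beta=1$. Lemma 1 yields $h(x)<\alpha\|x\|$, which contradicts (a).

For each $w\in\alpha B$ we can thus choose $y(w)\in C$ with $(y(w),w,0)\in\mathcal K$. By (6),
$$b(w,w'):=\langle w,y(w')\rangle+\langle w',y(w)\rangle\le0.$$
The four numbers $b(\pm w,\pm w')$ have sum zero, so they all vanish. Hence
$$\langle y(w),w'\rangle=-\langle w,y(w')\rangle\quad\text{for all }w,w'\in\alpha B.$$
This identity shows that $y(\cdot)$ preserves every linear relation among points of $\alpha B$. It therefore extends to a linear operator $A$. Since $A(\alpha B)\subset C\subset DB$, we have $\|A\|\le D/\alpha$, and the identity gives $A^*=-A$.

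For $(x,v)\in G(F_C)$, apply (6) to $(x,v,\langle v,x\rangle)$ and $(Aw,w,0)$. The result is $\langle v-w,x-Aw\rangle\ge0$. Maximality of $F_C$ now gives (5).

Finally, let $w\in F_C(x)$ with $\|w\|<\alpha$. By (5) and monotonicity, $\langle d,Aw-x\rangle\ge0$ for all sufficiently small $d\in H$. Thus $x=Aw$. It follows that $F_C(0)$ contains a ball about the origin exactly when $A=0$. □

Recall that $F$ is *paramonotone* if it is monotone and the relations $u\in F(x)$, $u'\in F(x')$ and $\langle u-u',x-x'\rangle=0$ imply $u'\in F(x)$.

**Corollary 1** *If $F$ is paramonotone and $\bar S$ is a singleton, then (2) and (3) are equivalent, with the same $\alpha$.*

*Proof* Condition (2) is (5) with $A=0$, so it implies (3). Conversely, assume (3) and let $y=\bar x+Aw$ with $w\in\alpha B$. The mapping $F_C$ is paramonotone, being the sum of two paramonotone mappings. Since $\langle w-0,y-\bar x\rangle=0$, we get $0\in F_C(y)$. Hence $Aw=0$. □

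*Remark 1* The set $\mathcal K$ comes from the theory of convex representations of monotone operators [5, 8]. Theorem 1 and Corollary 1 settle the problem in [1, Remark 6] for unique solutions under (A).

The following proposition gives a large class of problems satisfying the error bound.

**Proposition 2** *Let $F$ be given by (1), and put $\varphi(x)=\max_{y\in Y}L(x,y)$ and $\psi(y)=\min_{x\in X}L(x,y)$. Suppose that for some $(\bar x,\bar y)\in C$ and $\beta>0$,*
$$\varphi(x)-\varphi(\bar x)\ge\beta\|x-\bar x\|,\qquad\psi(\bar y)-\psi(y)\ge\beta\|y-\bar y\|\qquad\text{for all }(x,y)\in C.$$
*Then $\bar S=\{(\bar x,\bar y)\}$ and (3) holds with $\alpha=\beta/3$.*

*Proof* Let $x'=(x+\bar x)/2$, and let $y'$ maximize $L(x',\cdot)$ over $Y$. There is $\xi$ with $(\xi,0)\in\partial L(x',y')$. By Lemma 1,
$$h(x,y)\ge\langle\xi,x'-\bar x\rangle\ge L(x',y')-L(\bar x,y')\ge\varphi(x')-\varphi(\bar x)\ge\tfrac\beta2\|x-\bar x\|.$$
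Similarly, $h(x,y)\ge\frac\beta2\|y-\bar y\|$. The conclusion follows because $2\sqrt2<3$. □

For example, Proposition 2 applies to $L(x,y)=g_1(x)+\langle Kx,y\rangle-g_2(y)$ on a product of polytopes, whenever $g_1$ and $g_2$ are finite polyhedral convex functions and the saddle point is unique. Indeed, $\varphi$ and $-\psi$ are then polyhedral with unique minimizers.

## 4 An explicit method and its convergence analysis

In this section $\bar S=\{\bar x\}$, the error bound (3) holds, and $A$ is the operator from Theorem 1. For a pair $p=(x,v)\in H\times H$, define its *defect*
$$e(p):=x-\bar x-Av.$$
The defect is affine in $p$, and
$$\|x-\bar x\|\le\|e(p)\|+\frac D\alpha\|v\|. \tag{7}$$
Neither $A$ nor $e$ is available to the algorithm. They appear only in the analysis.

The first lemma shows that $O(\kappa^2)$ projection steps reduce the defect by a fixed factor, however small the defect already is.

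**Lemma 3** *Let $\|v\|\le\alpha/2$ and $\|e(x,v)\|\le\theta$, where $\theta>0$. Perform (4) with $x_1=P_C(x)$ and $\lambda=\theta/(2M\sqrt n)$, and put*
$$v'=v+\frac{x_1-x_{n+1}}{\lambda n}.$$
*Then*
$$\|e(x',v')\|\le\frac{4\kappa}{\sqrt n}\,\theta,\qquad\|v'-v\|\le\frac{5\kappa}{\sqrt n}\,\alpha.$$

*Proof* By (5), the point $y_0=\bar x+Av$ lies in $C$, so $\|x_1-y_0\|\le\theta$. For $\|d\|\le\alpha/2$, apply Lemma 2 to $(y_0+Ad,v+d)\in G(F_C)$. We have $\langle d,Ad\rangle=0$ and $n\lambda^2(M+\|v\|)^2\le\theta^2$. Hence
$$2\lambda n\langle d,x'-y_0\rangle\le2\theta^2-\|x_{n+1}-y_0\|^2-2\langle x_1-x_{n+1},Ad\rangle.$$
Since $A^*=-A$, we have $-2\langle x_1-x_{n+1},Ad\rangle=2\lambda n\langle d,A(v'-v)\rangle$. Therefore
$$2\lambda n\langle d,e(x',v')\rangle+\|x_{n+1}-y_0\|^2\le2\theta^2.$$
Maximizing over $d$ gives the first estimate. Taking $d=0$ gives $\|x_1-x_{n+1}\|\le(1+\sqrt2)\theta$, which implies the second. □

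The bound on $v'-v$ does not shrink with $\theta$, so repeating Lemma 3 need not make the right side of (7) small. We cancel the change in $v$ by magnifying it, correcting the magnified pair, and scaling the result back.

**Algorithm** For $l=0,1,\dots$, let
$$\eta_l=2^{-2^l-l-5},\qquad s_l=2^{2^l+2}.$$
Let $\mathcal R_0(p,\theta)$ be the pair $(x',v')$ of Lemma 3 with $n=\lceil(320\kappa)^2\rceil$. Given $\mathcal R_l$, define $\mathcal E_l(p,\theta)$ by
$$p_1=\mathcal R_l(p,\theta),\qquad p_2=p_1+s_l(p-p_1),\qquad p_3=\mathcal R_l(p_2,2s_l\theta),$$
$$\mathcal E_l(p,\theta)=\Big(1-\frac1{s_l}\Big)p_1+\frac1{s_l}p_3.$$
Then set
$$\mathcal R_{l+1}(p,\theta)=\mathcal E_l\big(\mathcal E_l(p,\theta),3\eta_l\theta\big).$$

The procedure $\mathcal R_l$ uses $4^ln$ evaluations, and the first component of its output lies in $C$.

**Lemma 4** *Let $p=(x,v)$ satisfy $\|v\|\le2^{-l-1}\alpha$ and $\|e(p)\|\le\theta$. Then $(x',v')=\mathcal R_l(p,\theta)$ satisfies*
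$$\|e(x',v')\|\le\eta_l\theta,\qquad\|v'-v\|\le\eta_l\alpha.$$

*Proof* Since $\eta_0=1/64$, the case $l=0$ follows from Lemma 3. Assume the assertion for $l$, and write $\eta=\eta_l$, $s=s_l$ and $\sigma=s\eta=2^{-l-3}$. The induction hypothesis applies to pairs with $\|v\|\le4\sigma\alpha$.

Consider $\mathcal E_l(p,\theta)$, where $\|v\|\le3\sigma\alpha$ and $\|e(p)\|\le\theta$. Denote the second component of $p_i$ by $v_i$. We have $\|e(p_1)\|\le\eta\theta$ and $\|v_1-v\|\le\eta\alpha$. Consequently,
$$\|v_2-v\|=(s-1)\|v-v_1\|\le\sigma\alpha,\qquad\|e(p_2)\|\le s\theta+(s-1)\eta\theta\le2s\theta.$$
The induction hypothesis thus applies to $p_2$. It gives $\|e(p_3)\|\le2s\eta\theta$ and $\|v_3-v_2\|\le\eta\alpha$. Now
$$\mathcal E_l(p,\theta)=\Big(1-\frac1s\Big)p_1+\frac1sp_3=p+\frac1s(p_3-p_2).$$
By the first expression, the defect of this pair has norm at most $3\eta\theta$. By the second, its second component differs from $v$ by at most $\eta\alpha/s\le\sigma\alpha$.

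Suppose now that $\|v\|\le2^{-l-2}\alpha=2\sigma\alpha$. The preceding paragraph applies to both calls of $\mathcal E_l$ in $\mathcal R_{l+1}$. The final defect has norm at most $9\eta^2\theta$, and the total change in $v$ is at most $2\eta\alpha/s$. The induction is complete because $9\eta^2\le2\eta/s=\eta_{l+1}$. □

**Theorem 2** *Assume (A), the error bound (3), and $\bar S=\{\bar x\}$. For any $x_0\in C$, the first component $\hat x$ of $\mathcal R_l((x_0,0),D)$ satisfies*
$$\|\hat x-\bar x\|\le2^{-2^l}D.$$
*In particular, for $0<\varepsilon\le1/2$, an $\varepsilon$-solution is found with at most*
$$4\lceil(320\kappa)^2\rceil\log_2^2(1/\varepsilon)$$
*evaluations.*

*Proof* We have $\|e(x_0,0)\|\le D$. Lemma 4 and (7) give $\|\hat x-\bar x\|\le2\eta_lD\le2^{-2^l}D$. Take the least $l\ge0$ with $2^l\ge\log_2(1/\varepsilon)$. Then $4^l\le4\log_2^2(1/\varepsilon)$. □

*Remark 2* The method uses only evaluations, projections and linear combinations, and it stores $O(l+1)$ vectors. We have not optimized the constants. The recursion is in the spirit of cascaded iterative refinement for linear systems [12]. Here, however, the residual of the linear relation cannot be computed, and its two errors $e$ and $v$ have to be reduced in turn.

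## 5 Lower complexity bounds

### 5.1 Problems with a unique solution

We construct a problem from $J$ blocks on the scales $2^{-1},\dots,2^{-J}$. The blocks share a damping parameter $\mu$, which depends on the point of evaluation. Blocks much finer than $\mu$ reveal nothing, and blocks much coarser than $\mu$ reveal very little. An evaluation therefore makes appreciable progress in only a bounded number of blocks.

Fix $\rho\ge1$ and an integer $J\ge1$, and put $\delta=(2J)^{-1/2}$. Let $\nu$ be the probability measure $ds/(\pi\sqrt{1-s^2})$ on $[-1,1]$. Regard $E=L^2(\nu;\mathbb C)\oplus\ell^2$ as a real Hilbert space, and define
$$K(g,z)=(\mathrm i\rho s\,g(s),0),\qquad c=(\delta\mathbf 1,0).$$
Then $K^*=-K$, $\|K\|=\rho$ and $\|c\|=\delta$. For $t\ge0$, consider the following relation between $x,v\in E$:
$$\begin{aligned}\big(tI+(2-t)K\big)v&=\big((2-t)I+tK\big)x-2(1-t)c&&\text{if }0\le t\le1,\\ tv&=x&&\text{if }t\ge1.\end{aligned} \tag{8}$$
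The two equations agree at $t=1$. For $t>0$ they determine $v$ as a continuous function of $(x,t)$. For $t=0$ the relation is $x=c+Kv$.

Put $a=v+x$ and
$$W(a)=(I+K)^{-1}\big((I-K)a-2c\big).$$
The map $W$ is an affine isometry with $\|W(0)\|\le2\delta$. The first equation in (8) is equivalent to
$$v-x=(1-t)W(a). \tag{9}$$
Define
$$Q=\begin{cases}\frac14(1-t)\|W(a)\|^2+\frac14(t-\frac12)_+\|a\|^2+\delta^2,&t\le1,\\[2pt] \frac12\|v\|^2+\delta^2,&t\ge1.\end{cases}$$
On solutions of (8), the two expressions agree at $t=1$.

Let $\gamma(t)$ equal $1$ on $[0,\frac12]$, $\mathrm e^{3-6t}$ on $[\frac12,1]$, and $\mathrm e^{-3}$ on $[1,\infty)$. We change the parameter from $t$ to $\mu=\int_0^t dr/\gamma(r)$, so that
$$t\le\mu\le \mathrm e^3t. \tag{10}$$
A triple $(x,v,\mu)$ satisfying (8) is called *admissible*, and $m=\gamma(t)Q$ is called its *load*.

**Lemma 5** *Admissible triples $(x,v,\mu)$ and $(x',v',\mu')$ with loads $m$ and $m'$ satisfy*
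$$\|v\|^2\le9\mathrm e^3m,\qquad\langle v-v',x-x'\rangle\ge(\mu-\mu')(m-m').$$

*Proof* Let $t\le1$ and $\omega=(t-\frac12)_+$. Since $\|W(a)\|^2\ge\frac12\|a\|^2-4\delta^2$ and $1-t\ge\frac12-\omega\ge0$,
$$4Q\ge\big(\tfrac12-\omega\big)\big(\tfrac12\|a\|^2-4\delta^2\big)+\omega\|a\|^2+4\delta^2\ge\tfrac14\|a\|^2. \tag{11}$$
Also $\|v-x\|^2\le4Q$ by (9). Hence $\|v\|^2\le9Q$, which clearly holds for $t\ge1$ too. This proves the first estimate.

For the second, suppose first that $\mu,\mu'>0$ and $\mu\ne\mu'$. Move at constant speed along the segment from $(x,\mu)$ to $(x',\mu')$, and denote derivatives along it by dots. The functions $v$ and $m$ are continuous and piecewise continuously differentiable. It suffices to prove, for $t\notin\{\frac12,1\}$, that
$$\langle\dot v,\dot x\rangle\ge\dot\mu\dot m=\dot t\dot Q+\frac{\gamma'(t)}{\gamma(t)}Q\dot t^2. \tag{12}$$

For $t>1$ we have $\langle\dot v,\dot x\rangle=t\|\dot v\|^2+\dot t\dot Q$, which gives (12). For $t<1$, use (9), the isometry of $W$, and the identity $4\langle\dot v,\dot x\rangle=\|\dot a\|^2-\|\dot v-\dot x\|^2$. They give
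$$4\big(\langle\dot v,\dot x\rangle-\dot t\dot Q\big)=t(2-t)\|\dot a\|^2-\dot t\dot\omega\|a\|^2-2\omega\dot t\langle a,\dot a\rangle.$$
For $t<\frac12$ the right side is nonnegative. For $\frac12<t<1$ it is at least
$$\tfrac34\|\dot a\|^2-\dot t^2\|a\|^2-|\dot t|\,\|a\|\,\|\dot a\|\ge-\tfrac43\dot t^2\|a\|^2\ge-24Q\dot t^2,$$
by (11). Since $\gamma'/\gamma=-6$ on this interval, (12) follows.

The remaining cases follow by continuity. Indeed, by (9), an admissible triple with $t=0$ is the limit, together with its load, of admissible triples with $t>0$ and the same $a$. □

Let $H=E^J$ and $C=B$. Define $\Gamma\subset H\times H$ as the set of all $(x,v)$ for which there is $\mu\ge0$ with the following two properties:

- each triple $(2^jx_j,v_j,2^j\mu)$, $1\le j\le J$, is admissible;
- the sum $\Lambda$ of their loads satisfies $\Lambda\le1$ and $\mu(1-\Lambda)=0$.

**Lemma 6** *The set $\Gamma$ is the graph of a monotone mapping with domain $H$. Any maximally monotone extension $F$ satisfies (A) and (3) with $D=2$, $M=15$ and $\alpha=1/(2\rho)$. Its unique solution is $\bar x=(2^{-j}c)_{j=1}^J$.*

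*Proof* Multiply the second inequality of Lemma 5 in block $j$ by $2^{-j}$ and sum. For two elements of $\Gamma$ this gives
$$\langle v-v',x-x'\rangle\ge(\mu-\mu')(\Lambda-\Lambda')=\mu(1-\Lambda')+\mu'(1-\Lambda)\ge0.$$
The first inequality gives $\|v\|^2\le9\mathrm e^3<15^2$.

Fix $x\in H$. Each $\mu>0$ determines $v$ and $\Lambda$ continuously, and $\Lambda\to \mathrm e^{-3}J\delta^2<1$ as $\mu\to\infty$. If $\Lambda=1$ for some $\mu>0$, then $x$ is in the domain of $\Gamma$. Otherwise $\Lambda<1$ for all $\mu>0$, so $v$ remains bounded as $\mu\downarrow0$. Any weak cluster point satisfies (8) with $t=0$ in each block. Its total load is at most $1$, by weak lower semicontinuity of the norm. Thus $x$ is in the domain of $\Gamma$ in this case as well.

Let $F$ be a maximally monotone extension and let $u\in F(x)$. Choose $v$ with $(x+u,v)\in\Gamma$. Then $\langle v-u,u\rangle\ge0$, so $\|u\|\le15$. Hence (A) holds.

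Put $Aw=(2^{-j}Kw_j)_j$, and let $\|w\|\le\alpha$. The pair $(\bar x+Aw,w)$ satisfies the block relations with $\mu=0$, and
$$\Lambda=\sum_j\Big(\tfrac14\|(I-K)w_j-c\|^2+\delta^2\Big)\le\rho^2\|w\|^2+\tfrac32J\delta^2\le1.$$
It therefore belongs to $\Gamma$. Moreover, $\|\bar x+Aw\|\le\frac12(\delta\sqrt J+\rho\alpha)<1$. Thus (5) holds, and Theorem 1 completes the proof. □

For a polynomial $q$, let $\mathcal P(q)$ be the space of complex rational functions $p/q$ with $\deg p<\deg q$. In particular, $\mathcal P(1)=\{0\}$. The next lemma is a standard Blaschke product estimate; compare [19].

**Lemma 7** *If $q(s)=\prod_k(s-\mathrm i\beta_k)$ with all $\beta_k>0$, then every $g\in\mathcal P(q)$ satisfies*
$$\|\mathbf 1-g\|_{L^2(\nu)}\ge\exp\Big(-\sum_k\beta_k\Big).$$

*Proof* Let $\zeta_k=-\mathrm i\big(\sqrt{1+\beta_k^2}-\beta_k\big)$. Then $(\zeta_k+\zeta_k^{-1})/2=\mathrm i\beta_k$ and $\mathrm e^{-\beta_k}\le|\zeta_k|<1$. The function
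$$\Big(1-g\Big(\frac{\zeta+\zeta^{-1}}2\Big)\Big)\prod_k\frac{\zeta-\zeta_k}{1-\overline{\zeta_k}\zeta}$$
is holomorphic near the closed unit disc, and its modulus at $0$ is $\prod_k|\zeta_k|$. By the mean value property,
$$\prod_k|\zeta_k|\le\frac1{2\pi}\int_0^{2\pi}|1-g(\cos\phi)|\,d\phi\le\|\mathbf 1-g\|_{L^2(\nu)}.\qquad\square$$

**Theorem 3** *Let $\kappa\ge30$ and $0<\varepsilon\le1/16$. Let $C$ be the unit ball of a separable infinite-dimensional Hilbert space, and let $D=2$ and $M/\alpha=\kappa$. Every algorithm for the problems that satisfy (A) and (3) and have a unique solution needs at least*
$$\frac{\kappa}{1800}\Big\lfloor\frac14\log_2\frac1\varepsilon\Big\rfloor^2$$
*evaluations in the worst case.*

*Proof* By scaling $F$, we may assume that $M=15$. Take $\rho=\kappa/30$ and $J=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$. Let $F$ be as in Lemma 6, and fix an oracle $f$ whose graph lies in $\Gamma$.

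Let $U=U_1\oplus\dots\oplus U_J$, where each $U_j$ is an orthogonal operator on $E$. The mapping $U^*FU$ belongs to the stated class. Its solution is $U^*\bar x$, and $U^*fU$ is an oracle for it. Following Nemirovsky's technique [15], we choose $U$ while the algorithm runs.

Let $V_j$ be the real span of the $j$th components of all evaluation points and answers so far. We maintain polynomials $q_j$ as in Lemma 7 such that
$$U_jV_j\subset\mathcal P(q_j)\oplus\ell^2. \tag{13}$$
Initially $q_j=1$ and $U_j=I$.

When the algorithm chooses a point $x$, modify each $U_j$, without changing it on $V_j$, so that it maps the component of $x_j$ orthogonal to $V_j$ into $\ell^2$. This is possible because $\ell^2$ contains a unit vector orthogonal to the finite-dimensional space $U_jV_j$. Earlier answers are unchanged, and now $U_jx_j\in\mathcal P(q_j)\oplus\ell^2$.

Let $\mu$ be a parameter associated with $(Ux,f(Ux))\in\Gamma$, and let $t_j$ correspond to $2^j\mu$. By (8), the $L^2(\nu)$ component $g_j$ of $f(Ux)_j$ has the following form.

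- If $t_j\ge1$, then $g_j\in\mathcal P(q_j)$.
- If $t_j=0$, then $s\,g_j(s)=p(s)/q_j(s)$ with $\deg p\le\deg q_j$. Square integrability forces $p(0)=0$, so again $g_j\in\mathcal P(q_j)$.
- If $0<t_j<1$, then $g_j\in\mathcal P\big((s-\mathrm i\beta_j)q_j\big)$, where $\beta_j=t_j/((2-t_j)\rho)\le t_j/\rho$.

In the last case we multiply $q_j$ by $s-\mathrm i\beta_j$. This preserves (13). By (10), the numbers $\beta_j$ introduced by one evaluation have sum at most
$$\frac1\rho\sum_{j:\,2^j\mu<\mathrm e^3}2^j\mu\le\frac{2\mathrm e^3}\rho<\frac{41}\rho.$$

Suppose that the algorithm returns $\hat x$ after at most $N$ evaluations. Modify $U$ once more so that $U_j\hat x_j\in\mathcal P(q_j)\oplus\ell^2$ for all $j$. For some $j$, the imaginary parts of the roots of $q_j$ have sum at most $41N/(\rho J)$. Lemma 7 and the inequality $\delta\ge2^{-J}$ give
$$\|\hat x-U^*\bar x\|\ge\|U_j\hat x_j-2^{-j}c\|\ge4^{-J}\exp\Big(-\frac{41N}{\rho J}\Big).$$
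The left side is at most $2\varepsilon\le2\cdot16^{-J}\le8^{-J}$. Therefore
$$N\ge\frac{\rho J^2\ln2}{41}\ge\frac{\kappa J^2}{1800}.\qquad\square$$

### 5.2 Problems with an arbitrary solution set

We now show that uniqueness cannot be dropped from Theorem 2, even for saddle problems.

**Theorem 4** *Let $\kappa\ge2$ and $0<\varepsilon\le1/12$. There is a product $C$ of finitely many simplices, of diameter at most $D=2$, with the following property. Every algorithm for the saddle problems (1) on $C$ that satisfy (3) with $M/\alpha=\kappa$ needs at least*
$$\frac{\kappa^2}{2304\,\varepsilon^2}$$
*evaluations in the worst case.*

*Proof* By scaling, we may take $\alpha=1/\sqrt2$ and $M=\kappa/\sqrt2$. Put
$$r=12\varepsilon,\qquad n=\lfloor\kappa^2/(4r^2)\rfloor,\qquad m=4n(n+1).$$
Let $\Delta$ be the probability simplex in $\mathbb R^m$, and set
$$X=\frac r{\sqrt n}\Delta^n,\qquad Y=\frac1{\sqrt n}\Delta^n,\qquad C=X\times Y.$$
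For $\pi\in\{1,\dots,m\}^n$ and $1\le j\le n$, write
$$\xi_j=\frac{\sqrt n}r\,x_{j,\pi_j},\qquad\eta_j=\sqrt n\,y_{j,\pi_j},\qquad c_j=1-\frac j{2n}.$$
Thus $\xi_j,\eta_j\in[0,1]$. Define
$$L_\pi(x,y)=r\max\Big\{\sum_jp_j(c_j-\xi_j):\ p\in\mathbb R^n_+,\ \|p\|\le\frac1{\sqrt n},\ \sum_{i\ge j}p_i\le\eta_j\text{ for all }j\Big\}. \tag{14}$$

*Assumption (A).* The function $L_\pi$ is convex and $1$-Lipschitz in $x$. It is concave in $y$, because the constraints are jointly convex in $(p,\eta)$.

Suppose that each $\eta_j$ changes by at most $\tau$. A feasible $p$ becomes feasible again after we remove the mass $\min\{\tau,\sum_jp_j\}$, starting from the highest index. This lowers the sum in (14) by at most $\tau$. Hence $L_\pi$ is $r\sqrt n$-Lipschitz in $y$. Since $1+r^2n\le M^2$, formula (1) defines a problem satisfying (A). As its oracle we take the element of least norm in $\partial L_\pi(x,y)$.

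*The error bound.* Let $X^*=\{x\in X:\xi_j\ge c_j\text{ for all }j\}$. The function $L_\pi$ is nonnegative and vanishes on $X^*\times Y$. Hence $X^*\times Y\subset\bar S$.

Let $y^*\in Y$ be the point with all $\eta_j=1$. At $y^*$ the last constraints in (14) follow from the norm constraint, so
$$L_\pi(x,y^*)=\frac r{\sqrt n}\|(c-\xi)_+\|\ge\alpha\,d(x,X^*)\quad\text{for all }x\in X.$$
For the inequality, move the mass $(c_j-\xi_j)_+$ to the coordinate $\pi_j$ in the $j$th copy of $\Delta$. This displacement has norm at most $\sqrt2(c_j-\xi_j)_+$.

Given $x\in X\setminus X^*$, put $\bar x=P_{X^*}(x)$ and $u=\alpha(x-\bar x)/\|x-\bar x\|$. The last inequality and the identity $L_\pi(\bar x,\cdot)=0$ show that $(u,0)\in\partial L_\pi(\bar x,y^*)$. By Lemma 1, $h(x,y)\ge\alpha\,d(x,X^*)$. Thus $\bar S=X^*\times Y$, and (3) holds.

*The information in one answer.* We claim that if
$$\xi_k+n\eta_k<\frac1{2n}, \tag{15}$$
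then the maximum in (14) is attained at a vector with $p_j=0$ for all $j>k$.

Let $p$ be a maximizer, with value $V\in[0,1]$, and put $b=\sum_{j>k}p_j$. Form $p'$ by moving this mass to the index $k$. The constraints on the partial sums still hold. Since $p_k+b\le\eta_k$,
$$\|p'\|^2\le\|p\|^2+2b\eta_k\le\frac{(1+nb\eta_k)^2}n.$$
Hence $p'/(1+nb\eta_k)$ is feasible. The value at $p'$ is at least
$$V+b\Big(\frac1{2n}-\xi_k\Big)\ge V+nb\eta_k\ge V(1+nb\eta_k).$$
So $p'/(1+nb\eta_k)$ is also a maximizer, which proves the claim.

Condition (15) defines a relatively open subset of $C$. On this subset $L_\pi$, and hence the oracle, depends only on $\pi_1,\dots,\pi_k$.

*The choice of $\pi$.* Suppose that an algorithm makes $N\le n/2$ evaluations. At its $k$th point, the average of $\xi_k+n\eta_k$ over the $m$ possible values of $\pi_k$ is $(n+1)/m=1/(4n)$. We can therefore choose $\pi_k$ so that (15) holds. The resulting answer is valid for every later choice of $\pi_{k+1},\dots,\pi_n$.

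Once the output is known, choose $\pi_j$ for $j>N$ so that $\xi_j\le1/m\le1/4$ at the output. Since $c_j\ge1/2$, the distance from the output to $\bar S$ is at least
$$\frac r{\sqrt n}\cdot\frac{\sqrt{n-N}}4\ge\frac r{4\sqrt2}>2\varepsilon.$$
Thus more than $n/2$ evaluations are needed, and $n/2\ge\kappa^2/(16r^2)=\kappa^2/(2304\varepsilon^2)$. □

Proposition 1 and Theorems 2–4 together give the following result.

**Theorem 5** *For a class of problems satisfying (A) with $M/\alpha=\kappa$, let $N$ be the least number of evaluations that suffices to find an $\varepsilon$-solution deterministically, whatever the space $H$ and the set $C$. There are absolute constants $c_1,c_2>0$ such that the following hold for $\kappa\ge30$ and $0<\varepsilon\le1/16$.*

(a) *For problems satisfying (2),*
$$N\le c_2\kappa^2\log(1/\varepsilon).$$

(b) *For problems satisfying (3) and having a unique solution,*
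$$c_1\kappa\log^2(1/\varepsilon)\le N\le c_2\kappa^2\log^2(1/\varepsilon).$$

(c) *For problems satisfying (3),*
$$c_1\kappa^2\varepsilon^{-2}\le N\le c_2\kappa^2\varepsilon^{-2}.$$

*Remark 3* For fixed small $\varepsilon$, the factor $\kappa^2$ in (b) is necessary. This follows from the classical example $F=\partial\|\cdot-\bar x\|_\infty$ in dimension about $\kappa^2$ [16]. We do not know whether the product $\kappa^2\log^2(1/\varepsilon)$ is necessary. The lower bounds concern unrestricted dimension: in a fixed finite dimension, cutting plane methods reduce the gap function at a linear rate that depends on the dimension [14].
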